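# How Far a Nearly Singular Toeplitz System Can Be From Consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Toeplitz or Hankel system with a rank-deficient coefficient matrix can be made consistent by an arbitrarily small structured perturbation. We determine how this property degrades when the matrix is only nearly rank deficient. For real $m\times n$ matrices with $m>n\ge2$, we find the worst-case ratio between the structured distance to consistency and the smallest singular value, for every shape, up to a factor polynomial in $m$. The same estimates hold for the structured distance to rank deficiency. For $m=3n$ the ratio is $(1.3385\ldots)^{m+n}$ up to such a factor. For fixed $d=m-n$, with perturbation parameters measured in the Euclidean norm, it lies between constant multiples of $n^{d/2-1/4}$ and $n^{d/2}\log^3 n$. Hence the Eckart–Young theorem for square Toeplitz matrices fails by an unbounded factor once a single row is added. Near a matrix of rank $n-1$, the limiting worst-case ratio is computed exactly.**

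***Index Terms*—Bounded data uncertainties, distance to singularity, Hankel matrices, lower bounds, polynomial inequalities, structured total least squares, Toeplitz matrices.**

## I. Introduction

Deconvolution, system identification and linear prediction lead to overdetermined equations $\mathbf A x\approx y$ in which $\mathbf A$ is a noisy Toeplitz or Hankel matrix. Structured total least squares (STLS) perturbs the data until the equations become consistent. The estimator of Pilanci, Arikan and Pinar [1], structured least squares with bounded data uncertainties (SLS-BDU), minimizes the residual over structured perturbations of norm at most $\rho$. It is meant for values of $\rho$ that are too small to reach a consistent system. The distance to consistency therefore determines its range of use.

The geometric argument for SLS-BDU rests on [1, Theorem 5.3], by which every rank-deficient Toeplitz or Hankel matrix is a limit of consistent systems, whatever the right-hand side. Measured matrices are rarely of exactly deficient rank. What one observes is a small least singular value $\sigma$. Without structure, this guarantees that the distance to consistency is at most $\sigma$. It is natural to ask whether the structured theorem extends in the same way, with $K\sigma$ in place of $\sigma$ for a moderate $K$.

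In this paper we show that it does not, and we determine the best $K$ for every shape up to a polynomial factor. The answer is governed by the number of excess rows $d=m-n$. For fixed $d$ the best constant is $n^{d/2+O(1)}$, and for $d$ proportional to $n$ it is exponential with an explicit rate. The same estimates give the largest possible ratio between the STLS and the total least squares (TLS) corrections for Hankel data.

Section II reviews earlier work, and Section III states the results. Section IV constructs the nearly extremal systems and works out an example. Section V proves the upper bound for arbitrary data. Auxiliary estimates are proved in the appendices.

## II. Review of Existing Results

Reversing the columns turns a Toeplitz matrix into a Hankel matrix, so we treat the latter. Throughout, $m>n\ge2$ and
$$d=m-n,\qquad p=m+n-1,\qquad N=p-1 .$$
For $h\in\mathbb R^p$, the $m\times n$ matrix $\mathbf H(h)$ has entries $h_{i+j}$, with indices starting at zero. The least singular value of $\mathbf A$ is $\sigma(\mathbf A)$, and $\mathbf A$ is called singular if $\sigma(\mathbf A)=0$. The letter $C$ denotes absolute constants, while $c_d,C_d>0$ depend only on $d$.

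We identify $\mathbb R^k$ with the space $\mathcal P_k$ of real polynomials of degree less than $k$, and write $\mathcal P_k^{\mathbb C}$ for its complexification. The Euclidean norm $\|\cdot\|$ is then the normalized $L^2$ norm on the unit circle. Regarding $h$ as the linear functional with $h(z^j)=h_j$, we have
$$u^T\mathbf H(h)x=h(ux),\qquad u\in\mathcal P_m^{\mathbb C},\ x\in\mathcal P_n^{\mathbb C}. \tag{1}$$
As in [1] with identity weighting, the size of a perturbation $\mathbf H(\alpha)$ is $\|\alpha\|$. The first column and last row contain all the parameters, so
$$\|\alpha\|/\sqrt2\le\|\mathbf H(\alpha)\|_2\le\|\mathbf H(\alpha)\|_F\le\sqrt n\,\|\alpha\|. \tag{2}$$

### A. Unstructured and Square Problems

For unstructured perturbations, the TLS correction is given by a singular value [2]. The case in which the bounded uncertainty model reaches zero residual is analyzed in [3].

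Rump [4] proved that the structured distance of a *square* Toeplitz or Hankel matrix to singularity, in the spectral norm, equals $\sigma(\mathbf A)$. The theorem of Adamjan, Arov and Krein [5] is a counterpart for infinite Hankel matrices. For finite matrices of general shape, structured and unstructured approximation errors can differ; rank-one approximation is studied in [6]. We know of no earlier determination of the worst-case gap for rank deficiency of rectangular matrices.

### B. Fixing the Kernel Vector

For nonzero $v\in\mathcal P_n$, define $\mathbf V(v)$ by $\mathbf V(v)\alpha=\mathbf H(\alpha)v$. Its transpose is multiplication by $v$, so it has full row rank. This is the fact behind [1, Theorem 5.3]. The smallest perturbation that puts $v$ in the kernel of $\mathbf A$ has norm
$$\|\mathbf V(v)^\dagger\mathbf Av\|\le\|\mathbf Av\|\max_{0\ne u\in\mathcal P_m}\frac{\|u\|}{\|uv\|}. \tag{3}$$
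Variable projection methods minimize the left side locally over $v$ [7], [8]. The poor conditioning of $\mathbf V(v)$ is discussed in [7].

Taking $v$ to be a least singular vector in (3) bounds the distance to singularity by $\sigma(\mathbf A)\max\|u\|\|v\|/\|uv\|$. Such quotients were studied by Boyd [9], [10], and they also govern Toeplitz condition numbers [11]. For $m=n+1$ their maximum grows like $(1.7916\ldots)^p$. We replace this factor by $O(\sqrt n\log^3n)$.

### C. Techniques Used

Several ingredients are classical:

- The normal spaces to low-rank Hankel matrices consist of multiples of a squared polynomial; see [12].
- Symmetry yields errors of prescribed modulus, as in [4] and [5].
- Weights serve as dual variables in rational approximation; see [13].
- Our rounding step follows [14], with Cauchy variables in place of Gaussian ones, as in [15].
- Appendix A adapts the method of [9], [10] and [16] to factors of prescribed degrees.

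## III. Distances to Consistency and Singularity

### A. The Extremal Problem

*Definition 1:* For a Hankel matrix $\mathbf A$ and $y\in\mathbb R^m$, let
$$\begin{aligned}
\rho(\mathbf A,y)&=\inf\{\|\alpha\|: y\in\operatorname{Range}(\mathbf A+\mathbf H(\alpha))\},\\
\rho_c(\mathbf A)&=\sup_y\rho(\mathbf A,y),\\
\rho_s(\mathbf A)&=\min\{\|\alpha\|:\mathbf A+\mathbf H(\alpha)\text{ is singular}\},
\end{aligned}$$
where $\alpha\in\mathbb R^p$. Let $K_c(m,n)$ and $K_s(m,n)$ be the suprema of $\rho_c/\sigma$ and $\rho_s/\sigma$ over real Hankel matrices of full column rank.

In this notation, [1, Theorem 5.3] says that
$$\rho_c(\mathbf A)\le\rho_s(\mathbf A). \tag{4}$$
Indeed, if $\mathbf A_0v=0$ and $\mathbf H(\beta)v=y$, then $(\mathbf A_0+t\mathbf H(\beta))(v/t)=y$ for all $t\neq0$.

*Definition 2:* With maxima taken over nonzero $v\in\mathcal P_n$ and $q\in\mathcal P_{d+1}$, let
$$\Gamma(m,n)=\max_{v,q}\left(\frac{\|v\|^2\|q\|}{\|v^2q\|}\right)^{1/2},\qquad
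\kappa(v)=\max_q\frac{\|v\|\,\|vq\|}{\|v^2q\|}. \tag{5}$$
Also let
$$\Lambda(\theta)=\int_0^\theta\log\cot\frac{\pi t}{2}\,dt,\qquad 0\le\theta\le1 .$$

### B. Main Results

*Theorem 3.1:* For all $m>n\ge2$,
$$\tfrac12\Gamma\le K_c\le K_s\le C(d+1)^{9/4}\sqrt n\,(\log p)^{5/2}\,\Gamma . \tag{6}$$

*Proof:* The lower bound follows from Theorem 3.3 below, and the middle inequality is (4). The upper bound is proved in Section V. ∎

*Theorem 3.2:* Let $K$ be either $K_c$ or $K_s$. Uniformly in $m>n\ge2$,
$$\log K=\frac N2\,\Lambda\!\left(\frac dN\right)+O(\log p). \tag{7}$$
For each fixed $d\ge1$,
$$c_d\,n^{d/2-1/4}\le K\le C_d\,n^{d/2}(\log n)^3 . \tag{8}$$

*Proof:* Appendix A shows that $\log\Gamma$ satisfies (7), and that $\Gamma$ has order $n^{d/2-1/4}$ for fixed $d$. With (6), this gives (7) and the lower bound in (8). The upper bound in (8) is proved in Section V. ∎

For small noise the answer is exact.

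*Theorem 3.3:* Let $\mathbf A_0$ be a Hankel matrix of rank $n-1$ with kernel vector $v$. As $\mathbf A\to\mathbf A_0$ through Hankel matrices of full rank,
$$\limsup\frac{\rho_c(\mathbf A)}{\sigma(\mathbf A)}=\limsup\frac{\rho_s(\mathbf A)}{\sigma(\mathbf A)}=\kappa(v). \tag{9}$$
The supremum of (9) over all such $\mathbf A_0$ lies between $\Gamma/2$ and $\Gamma$. For fixed $d$ it therefore has exact order $n^{d/2-1/4}$.

*Proof:* See Section IV, and Appendix A for the order of $\Gamma$.

*Remark 1:* The function $\Lambda$ is positive on $(0,1)$, so $K$ grows exponentially whenever $m/n$ tends to a finite limit greater than one. Its maximum is $\Lambda(1/2)=2G/\pi$, where $G$ is Catalan's constant. For a given number of parameters, the exponential rate is thus largest at $m\approx3n$, where $K^{1/p}\to e^{G/\pi}=1.3385\ldots$. By (2), both (7) and the lower bound in (8) also hold in the spectral and Frobenius norms.

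*Remark 2:* When only $\mathbf A$ is perturbed, the SLS-BDU cost is zero for $\rho>\rho(\mathbf A,y)$. For $\rho<\rho(\mathbf A,y)$ the uncertainty ball contains no consistent system and, by (4), no singular one. The bound from Weyl's inequality in [1, Appendix B] certifies full rank for $\rho<\sigma(\mathbf A)/\sqrt n$. The nondegenerate range can extend to any radius below $K_c\,\sigma(\mathbf A)$, and never beyond it.

*Corollary 3.4:* Suppose that the augmented matrix of a linear system is an $m\times n$ Hankel matrix of full rank, as in linear prediction. Measure the STLS correction by $\|\alpha\|$ and the TLS correction in the Frobenius norm, both as infima. The worst-case ratio of the two is $K_s(m,n)$, and so it satisfies (6)–(8).

*Proof:* Call the augmented matrix $\mathbf A$. Consistency means having a kernel vector $v$ with nonzero last entry. For such a $v$, the two corrections are $\|\mathbf V(v)^\dagger\mathbf Av\|$ and $\|\mathbf Av\|/\|v\|$. Both are continuous in $v\neq0$, and the admissible $v$ are dense. The infima are therefore $\rho_s(\mathbf A)$ and $\sigma(\mathbf A)$. ∎

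## IV. Analysis Near a Singularity

Let $\mathbf A_0=\mathbf H(h)$ have rank $n-1$ and unit kernel vector $v$. For $q\in\mathcal P_{d+1}$ and $x\in\mathcal P_n$, (1) gives $(vq)^T\mathbf A_0x=(qx)^T\mathbf A_0v=0$. By a dimension count, the left kernel of $\mathbf A_0$ is
$$\mathcal L=v\,\mathcal P_{d+1}.$$

Every $v$ of exact degree $n-1$ occurs in this way. To see this, let $h(f)$ be the coefficient of $z^{n-2}$ in the remainder of $f$ modulo $v$. Then $\mathbf H(h)v=0$. If $x$ has a nonzero remainder of degree $j$, then $h(z^{n-2-j}x)\ne0$. So the kernel is spanned by $v$.

### A. Systems Far From Consistency

*Lemma 4.1:* Let $u\in\mathcal L$ be a unit vector, and let $y\notin\operatorname{Range}(\mathbf A_0)$ be orthogonal to $u$. Choose $\beta$ with $\mathbf H(\beta)v=u$, and put $\mathbf A_t=\mathbf A_0+t\mathbf H(\beta)$. For small $t>0$,
$$0<\sigma(\mathbf A_t)\le t,\qquad \rho(\mathbf A_t,y)\ge\frac{t-O(t^2)}{\|uv\|}. \tag{10}$$

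*Proof:* Since $\mathbf A_tv=tu$, we have $\sigma(\mathbf A_t)\le t$. Suppose that $y=(\mathbf A_0+\mathbf E)x$ with $\mathbf E=\mathbf H(t\beta+\alpha)$. We may assume $\|\alpha\|\le t/\|uv\|$, so $\|\mathbf E\|_2=O(t)$. The implied constants do not depend on $t$, $\alpha$ or $x$.

The projection of $y$ on $\mathcal L$ is a fixed nonzero vector, and it equals the projection of $\mathbf Ex$. Hence $\|y\|=O(t)\|x\|$. Write $x=cv+\xi$ with $\xi\perp v$. From $\mathbf A_0\xi=y-\mathbf Ex$ we get $\|\xi\|=O(t)\|x\|$, and so $|c|\ge\|x\|/2$ for small $t$. Now
$$0=u^Ty=c\,u^T\mathbf Ev+u^T\mathbf E\xi$$
gives $u^T\mathbf Ev=O(t^2)$.

On the other hand, $u^T\mathbf Ev=t+\alpha(uv)$ and $|\alpha(uv)|\le\|\alpha\|\|uv\|$. This proves the bound on $\rho(\mathbf A_t,y)$. By (4), $\mathbf A_t$ is not singular. ∎

### B. Proof of Theorem 3.3

*Lower bound in (9).* Choose a unit $u\in\mathcal L$ with $1/\|uv\|=\kappa(v)$. Since $\dim\mathcal L\ge2$, there is a nonzero $y\in\mathcal L$ orthogonal to $u$. Lemma 4.1 gives $\limsup\rho_c/\sigma\ge\kappa(v)$.

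*Upper bound in (9).* For $s\in\mathbb R^m$, let $\alpha_s$ be the least-norm functional with $\alpha_s(uv)=u^Ts$ for all $u\in\mathcal L$. It is linear in $s$, and $\|\alpha_s\|\le\kappa(v)\|s\|$. The vector $s-\mathbf H(\alpha_s)v$ is orthogonal to $\mathcal L$. It therefore equals $\mathbf A_0\xi_s$ for some $\xi_s$ that is linear in $s$.

Let $v_A$ be a unit least singular vector of $\mathbf A$, signed so that $v_A\to v$. Then
$$(\mathbf A+\mathbf H(\alpha_s))(v_A+\xi_s)=\mathbf Av_A+s+R(s), \tag{11}$$
where $R(s)=(\mathbf A-\mathbf A_0)\xi_s+\mathbf H(\alpha_s)(v_A-v+\xi_s)$.

Fix $0<\epsilon<1/2$. For $\mathbf A$ close to $\mathbf A_0$, we have $\|R(s)\|\le\epsilon\|s\|$ on the ball $\|s\|\le\sigma(\mathbf A)/(1-\epsilon)$. The map $s\mapsto-\mathbf Av_A-R(s)$ sends this ball into itself, so Brouwer's theorem gives a zero of (11). As $v_A+\xi_s\neq0$, we obtain $\rho_s(\mathbf A)\le\kappa(v)\sigma(\mathbf A)/(1-\epsilon)$. Together with (4), this proves (9).

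*Comparison with $\Gamma$.* The Cauchy–Schwarz inequality on the circle gives $\|vq\|^2\le\|v^2q\|\|q\|$. Hence $\kappa(v)\le\Gamma$.

Conversely, let $(v,q)$ attain $\Gamma$ and put $\eta^2=\|v^2q\|/\|q\|$, so that $\Gamma=\|v\|/\eta$. By the Fejér–Riesz theorem there is a real $\tilde v\in\mathcal P_n$ with $|\tilde v|^2=|v|^2+\eta^2$ on the circle. Then
$$\|\tilde v\|\ge\|v\|,\qquad\|\tilde vq\|\ge\eta\|q\|,\qquad\|\tilde v^2q\|\le2\eta^2\|q\|. \tag{12}$$
Thus $\kappa(\tilde v)\ge\Gamma/2$. Since $\kappa$ is continuous and polynomials of exact degree $n-1$ are dense, the supremum of (9) is at least $\Gamma/2$. ∎

### C. An Illustrative Example

Let $m=n+1$ and $\eta=n^{1/4}$. Take
$$v=\eta+(1+z+\dots+z^{n-1}),\qquad q=1-z .$$
Then $\|v\|\ge\sqrt n$, and $vq=\eta(1-z)+1-z^n$ has norm at least $\sqrt2\,\eta$. Also
$$v^2q=\eta^2(1-z)+2\eta(1-z^n)+(1-z^n)(1+\dots+z^{n-1})$$
has norm at most $\sqrt2(\eta^2+2\eta+\sqrt n)\le4\sqrt{2n}$. Hence $\kappa(v)\ge n^{1/4}/4$. By (2) and (9), Rump's equality for square matrices does not extend to $(n+1)\times n$ matrices, even up to a constant factor.

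### D. Prescribed Right-Hand Sides

The exponential growth does not depend on a special choice of $y$.

*Corollary 4.2:* If $d\ge2$, then for every nonzero $y\in\mathbb R^m$,
$$\sup_{\mathbf A}\frac{\rho(\mathbf A,y)}{\sigma(\mathbf A)}\ge\frac{\Gamma(m-1,n)}{4d},$$
where $\mathbf A$ ranges over Hankel matrices of full rank.

*Proof:* Take $\tilde v$ and $q\in\mathcal P_d$ from (12) for the shape $(m-1,n)$. Let $\ell=a+bz$ be real with $\max(|a|,|b|)=1$. Then $\|q\|\le d\|q\ell\|$. For $|a|=1$ this follows by expanding $1/\ell$ modulo $z^d$, and for $|b|=1$ by reversing the coefficients. Since $|\ell|\le2$ and $|\tilde v|\ge\eta$ on the circle,
$$\frac{\|\tilde v\|\|\tilde vq\ell\|}{\|\tilde v^2q\ell\|}\ge\frac{\Gamma(m-1,n)}{4d}$$
for all such $\ell$.

An arbitrarily small change of $\tilde v$ gives it exact degree $n-1$ and makes $y$ not orthogonal to $\tilde v\mathcal P_{d+1}$. By compactness, the quotient changes little, uniformly in $\ell$. Now choose $\ell$ with $\tilde vq\ell\perp y$ and apply Lemma 4.1. ∎

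## V. An Upper Bound for Arbitrary Data

Section IV needs the other singular values of $\mathbf A$ to be much larger than $\sigma(\mathbf A)$. We now remove this restriction. We solve a family of square symmetric subproblems, average their solutions by the minimax theorem, and round the average to one kernel vector.

Let $\mathbf A=\mathbf H(h)$ have full rank. Write $\sigma=\sigma(\mathbf A)$, and let $v$ be a real unit vector with $\|\mathbf Av\|=\sigma$. Let $Z$ be the set of $M$th roots of unity, where
$$M=2(d+1)n,\qquad \max(p,8)\le M\le p^2 .$$
For a function $f$ on $Z$, let $\langle f\rangle$ be its mean and $|f|_Z$ its maximum modulus. Polynomials of degree less than $M$ satisfy $\langle|f|^2\rangle=\|f\|^2$. We call $f$ *even* if $f(\bar\zeta)=f(\zeta)$, and we put $f^\#(\zeta)=\overline{f(\bar\zeta)}$. Define
$$\mu(v)=\max_{0\ne q\in\mathcal P^{\mathbb C}_{d+1}}\frac{|q|_Z}{|v^2q|_Z}.$$

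*Theorem 5.1:* With this notation,
$$\rho_s(\mathbf A)\le C(d+1)^2\sqrt n\,(\log p)^{5/2}\sqrt{\mu(v)}\;\sigma . \tag{13}$$

This implies the upper bounds of Section III. Applying (5) to the real and imaginary parts of $q$ gives $|v^2q|_Z\ge\|v^2q\|\ge\|q\|/\Gamma^2$. Since $|q|_Z\le\sqrt{d+1}\,\|q\|$, we get $\mu(v)\le\sqrt{d+1}\,\Gamma^2$, and (6) follows. Lemma A.2 gives $\mu(v)\le C_dn^{d-1}\log n$, and (8) follows.

### A. Residual Pairs

*Definition 3:* A *residual pair* $(x,r)$ consists of $x\in\mathcal P_n^{\mathbb C}$ and $r:Z\to\mathbb C$ such that
$$h(ux)=\langle ru\rangle\quad\text{for all }u\in\mathcal P_m^{\mathbb C}. \tag{14}$$
It is *real* if $x^\#=x$ and $r^\#=r$.

Residual pairs form a complex vector space. Because $h$ is real, this space is closed under $\#$. Every pair therefore decomposes as $(x',r')+i(x'',r'')$ with two real pairs.

*Lemma 5.2:* Let $(x,r)$ be a real pair with $x\neq0$. If $r=ex$ on $Z$ for a function $e=e^\#$, then $\rho_s(\mathbf A)^2\le\langle|e|^2\rangle$.

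*Proof:* The numbers $\alpha_j=-\langle e\zeta^j\rangle$, $0\le j<p$, are real. Bessel's inequality gives $\|\alpha\|^2\le\langle|e|^2\rangle$. By (14), $(h+\alpha)(ux)=0$ for all $u\in\mathcal P_m$. ∎

We use the following standard maximal-volume fact twice.

*Lemma 5.3:* A $k$-dimensional space of functions on $Z$ admits a set $S\subset Z$ of $k$ nodes and a basis $(f_s)_{s\in S}$ such that $f_s(s')=\delta_{ss'}$ on $S$ and $|f_s|\le1$ on $Z$.

*Proof:* Choose $S$ to maximize the modulus of the $k\times k$ evaluation determinant, and apply Cramer's rule. ∎

Apply the lemma first to $v^2\mathcal P_{d+1}^{\mathbb C}$. It gives a set $T$ of $d+1$ nodes such that $|v^2q|_Z\le\sum_T|v^2q|$ for all $q\in\mathcal P_{d+1}^{\mathbb C}$. Put
$$\varphi=1+\frac M{d+1}\mathbf 1_{T\cup\bar T}.$$
This function is even, and
$$\varphi\ge1,\qquad\langle\varphi\rangle\le3,\qquad\langle\varphi|v^2q|\rangle\ge\frac{|v^2q|_Z}{d+1}. \tag{15}$$
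Set $\lambda_*=\sigma\sqrt{(d+1)\mu(v)}$.

### B. The Square Subproblems

*Lemma 5.4:* For each set $S\subset Z$ of $d$ nodes, there is a residual pair $(x_S,r_S)$ with $x_S\neq0$ and
$$|r_S|\le\lambda_*\varphi|x_S|\quad\text{on }Z\setminus S .$$

*Proof:* Let $q=\prod_{s\in S}(z-s)$ and $\omega=\varphi|q|$. Since $M-d\ge n$, the formula $\|f\|_\omega^2=\langle\omega|f|^2\rangle$ defines a Hilbert norm on $\mathcal P_n^{\mathbb C}$.

The bilinear form $(f,g)\mapsto h(qfg)$ on this space is symmetric. By the Takagi factorization [17], it is diagonal with nonnegative entries in some orthonormal basis. Let $\lambda$ be the least entry and $x$ its basis vector. Then
$$h(qxf)=\lambda\langle\omega\bar xf\rangle\quad\text{for all }f\in\mathcal P_n^{\mathbb C}. \tag{16}$$

We have $|h(qvf)|\le\sigma\|qf\|\le\sigma|q|_Z^{1/2}\|f\|_\omega$ for all such $f$. Since $\lambda$ is the least entry,
$$\lambda\|v\|_\omega\le\max_{\|f\|_\omega=1}|h(qvf)|\le\sigma|q|_Z^{1/2}.$$
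By (15), this gives $\lambda\le\lambda_*$.

Let $r_0=\lambda\varphi\bar x|q|/q$ off $S$, and $r_0=0$ on $S$. By (16), the functional $u\mapsto h(ux)-\langle r_0u\rangle$ vanishes on $q\mathcal P_n^{\mathbb C}$. This is exactly the subspace of $\mathcal P_m^{\mathbb C}$ that vanishes on $S$. The functional is therefore a combination of evaluations at points of $S$. Changing $r_0$ on $S$ accordingly gives the required pair. ∎

### C. Averaging the Subproblems

Fix one such pair for each $S$, and put $L=2(d+1)\lambda_*$.

*Lemma 5.5:* There are finitely many real pairs $(x_k,r_k)$, with the $x_k$ not all zero, such that
$$\sum_k|r_k|\le L\varphi\sum_k|x_k|\quad\text{on all of }Z. \tag{17}$$

*Proof:* Let $w$ be a positive even function on $Z$. The complex left kernel $\mathcal N$ of $\mathbf A$ has dimension $d$. Apply Lemma 5.3 to $\{u/w:u\in\mathcal N\}$. This gives a set $S$ of $d$ nodes and polynomials $u_s\in\mathcal N$ such that $|u_s|\le w$ on $Z$, $u_s(s)=w(s)$, and $u_s=0$ on $S\setminus\{s\}$.

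By (14), $\langle r_Su_s\rangle=0$. Hence $w(s)|r_S(s)|\le\sum_{Z\setminus S}w|r_S|$ for each $s\in S$. Summing over $s$ and using Lemma 5.4,
$$\langle w|r_S|\rangle\le(d+1)\lambda_*\langle w\varphi|x_S|\rangle. \tag{18}$$

Decompose each $(x_S,r_S)$ into its two real pairs, and define the even function
$$D_S=L\varphi(|x_S'|+|x_S''|)-(|r_S'|+|r_S''|).$$
Both $|r_S'|$ and $|r_S''|$ are at most $(|r_S|+|r_S^\#|)/2$, and $|x_S|\le|x_S'|+|x_S''|$. Since $w$ is even, (18) gives $\langle wD_S\rangle\ge0$ for the set $S$ chosen above.

Thus $\max_S\langle wD_S\rangle\ge0$ for every positive even $w$. By symmetrization and continuity, the same holds for every $w\ge0$. The minimax theorem for finite games gives a probability vector $(\pi_S)$ with $\sum_S\pi_SD_S\ge0$ on $Z$. The pairs $\pi_S(x_S',r_S')$ and $\pi_S(x_S'',r_S'')$ satisfy (17). ∎

### D. Proof of Theorem 5.1

Let $g_k$ be independent real standard Cauchy variables, and put $(x,r)=\sum_kg_k(x_k,r_k)$. This is a real pair, and $x\neq0$ almost surely.

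At a node where all $x_k$ vanish, (17) shows that $r$ vanishes, and we set $e=0$. At the other nodes $x$ is almost surely nonzero, and we set $e=r/x$. Then $e=e^\#$ and $r=ex$.

For $0<\nu<1$, Lemma B.1, (17) and Jensen's inequality give
$$E\sum_Z|e|^\nu\le C(1-\nu)^{-5/2}L^\nu\sum_Z\varphi^\nu\le Q\,(3L)^\nu,\qquad Q=C(1-\nu)^{-5/2}M .$$
Hence some outcome satisfies
$$\Big(\sum_Z|e|^2\Big)^{1/2}\le\Big(\sum_Z|e|^\nu\Big)^{1/\nu}\le3L\,Q^{1/\nu}.$$

Choose $1/\nu=1+1/\log M$, so that $(1-\nu)^{-1}=1+\log M$. Then $Q^{1/\log M}$ is bounded by an absolute constant. Lemma 5.2 yields
$$\rho_s(\mathbf A)\le CL\sqrt M(\log M)^{5/2}.$$
Substituting the values of $L$ and $M$ gives (13). ∎

## VI. Conclusion

The proximity of singular Toeplitz systems to consistent ones has no dimension-free extension to nearly singular overdetermined systems. Up to a polynomial factor, the best constant is the extremal quotient $\Gamma$, whose growth is given by (7). The same quotient describes the largest gap between the STLS and TLS corrections.

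In the small-noise limit, the worst-case constant is determined within a factor of two. For arbitrary data and fixed $d$, a factor $n^{1/4}\log^3n$ remains between our bounds. We have not determined whether $n^{d/2-1/4}$ is the exact order in that case.

## Appendix A: Growth of the Extremal Quotient

*Lemma A.1:* Uniformly in $m>n\ge2$, we have $2\log\Gamma=N\Lambda(d/N)+O(\log p)$.

*Proof:* Integrals over the unit circle are taken with normalized arc length, and $\|\cdot\|_\infty$ is the maximum modulus on the circle. Let
$$I(\theta)=\int_0^\theta\log\big(2\cos(\pi t/2)\big)\,dt .$$
For $|z_0|=1$, this is the largest value of $\int_X\log|z_0-\zeta|$ over sets $X$ of measure $\theta$. It is attained by the arc centered at $-z_0$. Differentiation and $I(1)=0$ show that $I(\theta)+I(1-\theta)=\Lambda(\theta)$.

*Upper bound.* Let $f$ and $q$ have degrees at most $N-d$ and $d$. We claim that
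$$\|f\|_\infty\|q\|_\infty\le e^{N\Lambda(d/N)}\|fq\|_\infty . \tag{19}$$
By continuity, it suffices to bound $|f(z_1)q(z_2)|$ when the degrees are exact and $z_1\ne z_2$ lie on the circle. Write $fq=c\prod_{j=1}^N(z-a_j)$. For $\tau>0$, let
$$U(a)=\log\max(\tau|z_1-a|,\,|z_2-a|).$$

By Jensen's formula, $U(a)$ is the mean over $\psi\in[0,2\pi]$ of $\log|A_\psi-B_\psi a|$, where $A_\psi=\tau z_1+e^{i\psi}z_2$ and $B_\psi=\tau+e^{i\psi}$. The maximum principle, applied to $fq$ and to its reversal, gives
$$|c|\prod_j|A_\psi-B_\psi a_j|\le\|fq\|_\infty\max(|A_\psi|,|B_\psi|)^N .$$
Also $\log\max(|A_\psi|,|B_\psi|)=\int\log|A_\psi-B_\psi\zeta|$. Taking logarithms and averaging over $\psi$, we get
$$(N-d)\log\tau+\log|f(z_1)q(z_2)|\le\log|c|+\sum_jU(a_j)\le\log\|fq\|_\infty+N\!\int U .$$

The measure of $X=\{\zeta:\tau|z_1-\zeta|\ge|z_2-\zeta|\}$ increases continuously from $0$ to $1$ with $\tau$. Choose $\tau$ so that it equals $1-d/N$. Splitting the integral over $X$ and its complement gives
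$$\int U\le(1-d/N)\log\tau+I(1-d/N)+I(d/N).$$
This proves (19). Taking $f=v^2$ and using $\|v^2q\|_\infty\le\sqrt p\,\|v^2q\|$, we obtain $\Gamma^2\le\sqrt p\,e^{N\Lambda(d/N)}$.

*Lower bound.* Let $j=\lfloor d/2\rfloor$ and $k=n-1+j$. Divide the circle into $k$ equal arcs, so that $n-1$ of them form an arc centered at $-1$. Let $v$ be the monic polynomial whose roots are the midpoints of these $n-1$ arcs. Let $b$ be the monic polynomial whose roots are the other $j$ midpoints. Both are real, and $vb=z^k\pm1$.

The function $\log|1-e^{it}|$ is concave on $(0,2\pi)$, so its midpoint value on an interval is at least its mean. Hence
$$\log|v(1)|\ge kI(1-j/k),\qquad\log|b(-1)|\ge kI(j/k).$$
For $q=b^2$ we have $\|v^2q\|=\sqrt6$, $\|v\|^2\ge v(1)^2/n$ and $\|q\|\ge b(-1)^2/\sqrt{d+1}$. Therefore
$$\Gamma^2\ge\frac{e^{2k\Lambda(j/k)}}{n\sqrt{6(d+1)}} .$$

For even $d$, the exponent is $N\Lambda(d/N)$. For odd $d$, we have $2k=N-1$ and $0\le d/N-j/k\le1/N$. Since $\Lambda'(t)\le\log(1/t)$ and $\Lambda\le1$, the exponent is then at least $N\Lambda(d/N)-2-\log N$. ∎

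*Lemma A.2:* For $d\ge1$ and $n\ge2$,
$$c_d\,n^{d/2-1/4}\le\Gamma\le C_d\,n^{d/2-1/4}.$$
Moreover, $\mu(v)\le C_dn^{d-1}\log n$ for every unit $v\in\mathcal P_n$.

*Proof:* For the lower bound, let $l=\lceil n/d\rceil$, $v=(1+z+\dots+z^{l-1})^d$ and $q=(1-z)^d$. Then $v\in\mathcal P_n$ and $v^2q=(1-z^l)^dv$. Thus $\|v^2q\|\le2^d\|v\|$, and
$$\Gamma^2\ge2^{-d}\|v\|\ge2^{-d}v(1)/\sqrt n\ge(2d)^{-d}n^{d-1/2}.$$

For the upper bounds, let $\|v\|=1$, and use the nodes $Z$ of Section V. After scaling, any nonzero $q\in\mathcal P_{d+1}^{\mathbb C}$ satisfies $|q(\zeta)|=\prod_{j=1}^d|\zeta-b_j|$ on the circle, with all $|b_j|\le1$. This follows by reflecting the outer roots and taking $b_j=0$ for missing ones. In particular, $|q|\le2^d$ on the circle.

For each $j$, delete from $Z$ a node $\zeta_j$ nearest to $b_j$, and call the remaining set $Z'$. Each deleted node contributes at most $n/M$ to $\langle|v|^2\rangle=1$. Hence
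$$\tfrac12\le\langle\mathbf 1_{Z'}|v|^2\rangle=\big\langle\mathbf 1_{Z'}|v^2q|\,|q|^{-1}\big\rangle. \tag{20}$$

A node $\zeta$ that is $k\le M/2$ steps from $\zeta_j$ satisfies $|\zeta-b_j|\ge|\zeta-\zeta_j|/2\ge2k/M$. So for $t\ge1$,
$$\langle\mathbf 1_{Z'}|\zeta-b_j|^{-t}\rangle\le M^{t-1}\sum_{k=1}^{M}k^{-t}.$$
Hölder's inequality, with $t=d$ and $t=2d$, now gives
$$\langle\mathbf 1_{Z'}|q|^{-1}\rangle\le M^{d-1}(1+\log M),\qquad\langle\mathbf 1_{Z'}|q|^{-2}\rangle\le2M^{2d-1}.$$

The first bound and (20) give $|v^2q|_Z\ge c_dn^{1-d}/\log n$. The second bound, (20) and the Cauchy–Schwarz inequality give $\|v^2q\|\ge c_dn^{1/2-d}$. Both claims follow. ∎

## Appendix B: Ratios of Cauchy Sums

*Lemma B.1:* Let $g$ have independent real standard Cauchy entries. For complex vectors $a$ and $b\ne0$, and $0<\nu<1$,
$$E\left|\frac{g^Ta}{g^Tb}\right|^\nu\le\frac{C}{(1-\nu)^{5/2}}\left(\frac{\|a\|_1}{\|b\|_1}\right)^\nu .$$

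*Proof:* Split $a$ into its real and imaginary parts, and replace $b$ by whichever of its two parts has the larger $\ell^1$ norm. At the cost of a factor $4$, we may thus assume that $a$ and $b$ are real. By scaling, take $\|a\|_1=\|b\|_1=1$.

Write $g_k=\gamma_k/|\gamma_k'|$ with independent standard normal variables. Given $\gamma'$, the sums $g^Ta$ and $g^Tb$ are centered and jointly Gaussian. Their variances are
$$s_a^2=\sum_k(a_k/\gamma_k')^2,\qquad s_b^2=\sum_k(b_k/\gamma_k')^2 .$$
Their ratio is distributed as $(s_a/s_b)(c+\sqrt{1-c^2}\,W)$, where $c$ is their correlation and $W$ is standard Cauchy. Since $E|W|^\nu=1/\cos(\pi\nu/2)\le1/(1-\nu)$,
$$E\left|\frac{g^Ta}{g^Tb}\right|^\nu\le\frac2{1-\nu}\,E\big[s_a^\nu s_b^{-\nu}\big]. \tag{21}$$

A standard normal variable $\gamma$ satisfies $Ee^{-t/\gamma^2}=e^{-\sqrt{2t}}$. Comparing Laplace transforms shows that $s_a$ and $s_b$ are each distributed as $1/|\gamma|$. Apply Hölder's inequality with exponents $(1+\nu)/(2\nu)$ and $k=(1+\nu)/(1-\nu)$:
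$$E\big[s_a^\nu s_b^{-\nu}\big]\le\big(E|\gamma|^{-(1+\nu)/2}\big)^{2\nu/(1+\nu)}\big(E|\gamma|^{\nu k}\big)^{1/k}\le\frac4{1-\nu}\sqrt k .$$
Here we used $E|\gamma|^{-t}\le2/(1-t)$ for $0<t<1$, and $(E|\gamma|^k)^{1/k}\le\sqrt k$. As $k\le2/(1-\nu)$, substitution in (21) completes the proof. ∎
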